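# A short proof of asymptotic linearity and regularity for a nonparametric variable importance estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The importance of a group of features can be measured by the share of outcome variance that is no longer explained once the group is left out of the regression. Williamson, Gilbert, Simon and Carone (2017) stated that a one-step estimator of this measure is asymptotically linear and regular under a rate condition and a Donsker condition. We give a short proof of their theorem under the original hypotheses. Both conclusions come from one algebraic identity, evaluated at the empirical distribution and then at a local alternative. The proof differentiates nothing and uses neither the delta method nor efficiency theory. It also avoids the mean-square convergence of estimated losses on which earlier proofs rely, because convergence in mean suffices within a Donsker class.

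**Keywords:** asymptotic linearity; Donsker class; nonparametric $R^2$; regular estimator; variable importance.

## 1 Introduction

Let $O_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from a distribution $P_0$ on $\mathbb R^p\times\mathbb R$. For $r\subseteq\{1,\ldots,p\}$, let $x_{(-r)}$ be the vector $x$ with the coordinates in $r$ deleted, and set

$$\mu_{P,r}(x):=E_P\{Y\mid X_{(-r)}=x_{(-r)}\},\qquad \mu_P:=\mu_{P,\emptyset}.$$

Write $Pf$ for $\int f\,dP$. Williamson et al. (2017) measure the importance of the features indexed by $s$ through

$$\Psi_s(P):=\frac{\Phi_s(P)}{\operatorname{var}_P(Y)},\qquad \Phi_s(P):=P(\mu_P-\mu_{P,s})^2. \tag{1}$$

Their main result, Theorem 1, states that a one-step estimator of $\psi_{0,s}:=\Psi_s(P_0)$ is asymptotically linear, consistent, regular and asymptotically normal, even when the regressions are fitted by flexible methods.

Existing arguments for such results start either (a) from the derivative of the parameter or (b) from the optimality of the conditional mean. The original proof is of the first kind. It differentiates $\Phi_s$ along submodels, analyzes a four-term expansion, applies the delta method twice, and deduces regularity from the theory of gradients. For the closely related Sobol' index, whose influence function goes back to Doksum and Samarov (1995), compact derivative calculations appear in Klein et al. (2024) and Dette and Han (2026).

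The second kind of argument rests on the observation that the estimator is a difference of two empirical $R^2$ values (Williamson et al., 2021). Its bias is then quadratic in the regression errors, because conditional means minimize squared error. This approach, developed by Williamson et al. (2023, Theorem 1) and recalled by Verdinelli and Wasserman (2021), gives the simplest earlier proof we know. We take the difference-of-losses representation and the bias calculation from that work.

Three steps remain in both approaches, and the proof below dispenses with each.

1. *Mean-square convergence of the estimated losses.* This is a fourth-moment statement about the regression errors. The original proof cites Lemma 19.24 of van der Vaart (1998), which requires it, without verifying it. Williamson et al. (2023) assume it as their condition (B2), and Dette and Han (2026), who use cross-fitting, assume $L_4$ consistency. We need only convergence in mean, which follows at once from the Cauchy–Schwarz inequality.
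2. *Differentiating the parameter, then invoking the link between gradients and regularity.* We instead view the regression functions of $P_0$ as estimates of those of a local alternative. Their squared error is $O(1/n)$, so the bias calculation already made for the estimator applies again.
3. *Differentiating the ratio.* We clear the denominator, in the usual way for ratio estimators, and obtain one exact identity that serves for both asymptotic linearity and regularity.

The only limit theorems used are the law of large numbers, the Lindeberg central limit theorem, Slutsky's lemma and the portmanteau theorem.

Section 2 gives the identity, two lemmas and the theorem, and Section 3 concludes. Part 1 of the Supplementary Material contains the proofs. Part 2, which is not needed for Part 1, extends regularity beyond the submodels treated in the original proof.

## 2 Variable importance as a contrast of squared errors

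### 2.1 Parameter of interest

Let $\mathcal M$ be the set of distributions with $0<\operatorname{var}_P(Y)<\infty$. Take $P_0\in\mathcal M$, put $v_0:=\operatorname{var}_{P_0}(Y)$, and define

$$g:=(Y-\mu_{P_0,s})^2-(Y-\mu_{P_0})^2,\qquad D^*:=\frac{g-\psi_{0,s}(Y-P_0Y)^2}{v_0}. \tag{2}$$

Since $g=2(Y-\mu_{P_0})(\mu_{P_0}-\mu_{P_0,s})+(\mu_{P_0}-\mu_{P_0,s})^2$, the function $D^*$ is the $D^*_{P_0,s}$ of Williamson et al. (2017, equation 6). Their theorem presupposes that the limiting variance $\sigma^2_{0,s}:=P_0(D^*)^2$ is finite, and so do we. This holds, for example, if $P_0Y^4<\infty$.

Let $Q\in\mathcal M$, and let $f,f_s\in L_2(Q)$ be functions of $x$ and $x_{(-s)}$, respectively. Conditional means are orthogonal projections, so

$$Q(Y-f)^2=Q(Y-\mu_Q)^2+Q(f-\mu_Q)^2,$$

$$Q(Y-f_s)^2=Q(Y-\mu_Q)^2+\Phi_s(Q)+Q(f_s-\mu_{Q,s})^2.$$

Subtraction gives the known bias formula

$$Q\{(Y-f_s)^2-(Y-f)^2\}-\Phi_s(Q)=Q(f_s-\mu_{Q,s})^2-Q(f-\mu_Q)^2. \tag{3}$$

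In particular, $P_0g=\Phi_s(P_0)$ and $P_0D^*=0$.

Next, let $Q$ be any distribution under which $g$ and $Y^2$ are integrable. Integrate (2) and use $Q(Y-P_0Y)^2=\operatorname{var}_Q(Y)+(QY-P_0Y)^2$. For every real number $b$, we obtain

$$b-\psi_{0,s}\operatorname{var}_Q(Y)=v_0\,QD^*+(b-Qg)+\psi_{0,s}(QY-P_0Y)^2. \tag{4}$$

This is the identity that we will use twice.

### 2.2 Estimation procedure

Let $\hat\mu$ and $\hat\mu_s$ estimate $\mu_{P_0}$ and $\mu_{P_0,s}$, as functions of $x$ and $x_{(-s)}$, respectively. Both may be fitted on the whole sample. With $\mathbb P_n$ the empirical distribution, the one-step estimator is

$$\hat\psi_{n,s}:=\frac{\mathbb P_n\{(\hat\mu-\hat\mu_s)^2+2(Y-\hat\mu)(\hat\mu-\hat\mu_s)\}}{\operatorname{var}_{\mathbb P_n}(Y)}=\frac{\mathbb P_n\hat g}{\operatorname{var}_{\mathbb P_n}(Y)}, \tag{5}$$

where $\hat g:=(Y-\hat\mu_s)^2-(Y-\hat\mu)^2$.

The original Donsker condition concerns $D_{\widehat P_n,s}:=\hat g-\Phi_s(\widehat P_n)$, where $\Phi_s(\widehat P_n)$ is a plug-in estimate of the numerator. We use only that this function differs from $\hat g$ by a data-dependent constant.

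### 2.3 Asymptotic behavior of the estimator

Put $\mathbb G_n:=n^{1/2}(\mathbb P_n-P_0)$. A class $\mathcal F$ is $P_0$-*Donsker* if $\mathbb G_n$ converges weakly to a tight limit in the space $\ell^\infty(\mathcal F)$ of bounded functions on $\mathcal F$. Probabilities of exceptional events are outer probabilities where necessary.

The first lemma is a variant of Lemma 19.24 of van der Vaart (1998), with $L_1$ in place of $L_2$. We have not seen it stated, although it may be known to specialists.

**Lemma 1.** *Let $f_0\in L_1(P_0)$, and let $\hat f_n$ be random functions with $P_0|\hat f_n-f_0|=o_P(1)$. Suppose that, with probability tending to one, $\hat f_n$ differs by a constant from a member of a fixed $P_0$-Donsker class $\mathcal F$. Then $\mathbb G_n(\hat f_n-f_0)=o_P(1)$.*

Regularity is defined relative to a family of submodels. As in the original proof, we use

$$dQ_t=(1+th)\,dP_0,\qquad h\text{ bounded},\quad P_0h=0,\quad |t|\,\|h\|_\infty\le\tfrac12. \tag{6}$$

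Their scores $h$ are dense among the mean-zero elements of $L_2(P_0)$, so they generate the full nonparametric tangent space. An estimator $T_n$ is *regular* if, whenever $n^{1/2}t_n$ has a finite limit, $n^{1/2}\{T_n-\Psi_s(Q_{t_n})\}$ has a limit law under sampling from $Q_{t_n}$ that depends on neither $h$ nor $(t_n)$.

The second lemma bounds how far a conditional mean moves along (6). It is a quantitative form of Lemma 3.4 of Klein et al. (2024), and shares their use of orthogonality under both distributions.

**Lemma 2.** *For every $r\subseteq\{1,\ldots,p\}$, we have $Q_t(\mu_{Q_t,r}-\mu_{P_0,r})^2\le 2t^2\|h\|_\infty^2v_0$.*

We can now state the result of Williamson et al. (2017).

**Theorem 1.** *Assume that*

- *(A1) $P_0(\hat\mu-\mu_{P_0})^2=o_P(n^{-1/2})$ and $P_0(\hat\mu_s-\mu_{P_0,s})^2=o_P(n^{-1/2})$;*
- *(A2) some $P_0$-Donsker class contains $D_{\widehat P_n,s}$ with probability tending to one.*

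*Then*

$$\hat\psi_{n,s}-\psi_{0,s}=\mathbb P_nD^*+o_P(n^{-1/2}). \tag{7}$$

*Moreover, (a) $\hat\psi_{n,s}$ is consistent, (b) $\hat\psi_{n,s}$ is regular, and (c) $n^{1/2}(\hat\psi_{n,s}-\psi_{0,s})$ converges in distribution to $N(0,\sigma^2_{0,s})$.*

The original statement restricts (c) to $\psi_{0,s}\in(0,1)$. We include the endpoints by reading $N(0,0)$ as a point mass. The outcome and the regression estimators may be unbounded, and no Donsker condition is placed on the two losses separately.

### 2.4 Behavior under general submodels

One may ask whether regularity extends from (6) to every path through $P_0$ that is differentiable in quadratic mean, in the sense that

$$\int\left\{t^{-1}\big(dQ_t^{1/2}-dP_0^{1/2}\big)-\tfrac12h\,dP_0^{1/2}\right\}^2\longrightarrow0$$

for some score $h\in L_2(P_0)$. When $\psi_{0,s}>0$, no estimator has this property.

To see this, let $Q_t=(1-t^4)P_0+t^4R_t$. Under $R_t$, the vector $X$ has its $P_0$ law and $Y$ is $t^{-2}$ times an independent fair sign. The squared Hellinger distance to $P_0$ is $O(t^4)$, so the score is zero. At $t=n^{-1/2}$, the laws of the sample under $Q_t$ and $P_0$ differ by at most $1/n$ in total variation. However, both conditional means are multiplied by $1-t^4$ while the variance tends to $v_0+1$. Hence $\Psi_s(Q_t)\to\psi_{0,s}v_0/(v_0+1)\neq\psi_{0,s}$.

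Some restriction on the paths is therefore necessary, and a moment bound suffices.

**Proposition 1.** *Under (A1) and (A2), $\hat\psi_{n,s}$ is regular along every path with $Q_0=P_0$ that is differentiable in quadratic mean at zero and satisfies $\sup_tQ_tY^4<\infty$.*

## 3 Conclusion

The error of the estimator and the drift of the parameter under a local alternative are both instances of (4). In each case, (3) bounds the bias by squared regression errors. Lemma 1 accounts for fitting and evaluating the regressions on the same data.

The efficient influence function, with which the original argument begins, is here a by-product. Display (8) below shows that $D^*$ is the gradient of $\Psi_s$ along (6), and the density of the scores makes it the only mean-zero gradient. As in the original theorem, the limit is degenerate when $\psi_{0,s}=0$, so the result does not provide a test of zero importance.

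## Supplementary Material

### Part 1. Proofs of the lemmas and the theorem

**Proof of Lemma 1.** Fix $\varepsilon>0$. There is a finite partition $\mathcal F_1,\ldots,\mathcal F_k$ of $\mathcal F$ such that

$$W_n:=\max_j\sup_{f,f'\in\mathcal F_j}|\mathbb G_n(f-f')|\qquad\text{satisfies}\qquad\limsup_n\Pr(W_n>\varepsilon)\le\varepsilon.$$

This standard fact (van der Vaart, 1998, Theorem 18.14) follows directly from tightness. Finitely many open balls of radius $\varepsilon/3$ in $\ell^\infty(\mathcal F)$ carry all but $\varepsilon$ of the limit law. By the portmanteau theorem, the probability that $\mathbb G_n$ misses their union has limit superior at most $\varepsilon$. It then suffices to take cells on which each center, a bounded function on $\mathcal F$, varies by at most $\varepsilon/3$.

Enlarge each cell by adding all constants to its members. This leaves $W_n$ unchanged. Call an enlarged cell *near* if its $L_1(P_0)$ distance from $f_0$ is zero. The other cells are finitely many, and each is at positive distance from $f_0$. Thus $\hat f_n$ lies in a near cell with probability tending to one.

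In each near cell, choose a nonrandom $f_{j,n}$ with $P_0|f_{j,n}-f_0|\le1/n$, so that $E|\mathbb G_n(f_{j,n}-f_0)|\le2n^{-1/2}$. With probability tending to one,

$$|\mathbb G_n(\hat f_n-f_0)|\le W_n+\sum_{j\text{ near}}|\mathbb G_n(f_{j,n}-f_0)|=W_n+o_P(1).$$

Since $\varepsilon$ was arbitrary, the lemma follows. □

**Proof of Lemma 2.** Put $e:=Y-\mu_{P_0,r}$ and $u:=\mu_{Q_t,r}-\mu_{P_0,r}$. Since $P_0/2\le Q_t\le2P_0$, both functions are square integrable under both distributions. The function $u$ depends only on $x_{(-r)}$, so it is orthogonal to $e-u$ under $Q_t$ and to $e$ under $P_0$. Using Cauchy–Schwarz and $P_0e^2\le v_0$, we find

$$Q_tu^2=Q_t(eu)=tP_0(heu)\le|t|\,\|h\|_\infty\,v_0^{1/2}\,(2Q_tu^2)^{1/2},$$

which gives the bound. □

**Proof of Theorem 1.**

*The identity at the empirical distribution.* By (A1), we may work on an event of probability tending to one on which $\hat\mu,\hat\mu_s\in L_2(P_0)$. Formula (3) with $Q=P_0$ and (A1) give $P_0(\hat g-g)=o_P(n^{-1/2})$.

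With $\|\cdot\|$ the $L_2(P_0)$ norm, Cauchy–Schwarz gives

$$P_0\big|(Y-\hat\mu)^2-(Y-\mu_{P_0})^2\big|\le\|\hat\mu-\mu_{P_0}\|^2+2v_0^{1/2}\|\hat\mu-\mu_{P_0}\|=o_P(1),$$

and likewise for $\hat\mu_s$. Hence $P_0|\hat g-g|=o_P(1)$. By (A2) and Lemma 1,

$$\mathbb P_n(\hat g-g)=P_0(\hat g-g)+n^{-1/2}\mathbb G_n(\hat g-g)=o_P(n^{-1/2}).$$

Now take $Q=\mathbb P_n$ and $b=\mathbb P_n\hat g$ in (4). Its last term is $O_P(1/n)$, so

$$\operatorname{var}_{\mathbb P_n}(Y)\,(\hat\psi_{n,s}-\psi_{0,s})=v_0\,\mathbb P_nD^*+o_P(n^{-1/2}).$$

Since $\operatorname{var}_{\mathbb P_n}(Y)\to v_0>0$ in probability and $\mathbb P_nD^*=O_P(n^{-1/2})$, this proves (7). Parts (a) and (c) follow from the law of large numbers and the central limit theorem.

*The identity at a local alternative.* Take $Q=Q_t$ from (6) and $b=\Phi_s(Q_t)$ in (4). By (3) with $(f,f_s)=(\mu_{P_0},\mu_{P_0,s})$ and Lemma 2, $b-Q_tg=O(t^2)$. By (6), each of $Q_tY-P_0Y$, $\operatorname{var}_{Q_t}(Y)-v_0$ and $Q_tD^*=tP_0(hD^*)$ is $O(t)$. Dividing (4) by $\operatorname{var}_{Q_t}(Y)$ therefore yields

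$$\Psi_s(Q_t)-\psi_{0,s}=Q_tD^*+O(t^2). \tag{8}$$

For $t_n=O(n^{-1/2})$, subtract (8) from (7) to get

$$n^{1/2}\{\hat\psi_{n,s}-\Psi_s(Q_{t_n})\}=n^{1/2}(\mathbb P_n-Q_{t_n})D^*+o_P(1). \tag{9}$$

The remainder is also negligible under sampling from $Q_{t_n}$. Indeed, Cauchy–Schwarz applied to the likelihood ratio gives, for every event $A$,

$$Q_{t_n}^{\otimes n}(A)^2\le(1+t_n^2P_0h^2)^n\,P_0^{\otimes n}(A),$$

and the first factor on the right is bounded in $n$.

Finally, (6) gives $\operatorname{var}_{Q_{t_n}}(D^*)\to\sigma^2_{0,s}$. Lindeberg's condition holds because $Q_{t_n}\le2P_0$ and $D^*\in L_2(P_0)$. Thus (9) converges in distribution under $Q_{t_n}$ to $N(0,\sigma^2_{0,s})$, whatever $h$ and $(t_n)$ are. This proves (b). □

### Part 2. Additional result: general submodels

The argument combines the integral form of the envelope theorem (Milgrom and Segal, 2002) with the classical method for differentiating a mean along a path (Ibragimov and Has'minskii, 1981, Lemma I.7.2). We prove the versions we need.

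**Proof of Proposition 1.** Let $t\to0$ along any sequence of nonzero values. Let $q_t$ and $q_0$ be densities of $Q_t$ and $P_0$ with respect to a common probability measure $\nu$. Below, $C$ denotes constants that depend only on the path and the sequence.

*Means.* Suppose that $(P_0+Q_t)f_t^2\le K$ and $f_t\to f$ in $P_0$-probability. Write

$$t^{-1}(Q_t-P_0)f_t=\int\frac{q_t^{1/2}-q_0^{1/2}}{t}\cdot f_t\big(q_t^{1/2}+q_0^{1/2}\big)\,d\nu.$$

The first factor converges in $L_2(\nu)$ to $hq_0^{1/2}/2$, which vanishes outside $\{q_0>0\}$. The second has norm at most $(2K)^{1/2}$. On $\{q_0>0\}$ it converges in measure, and hence weakly in $L_2$, to $2fq_0^{1/2}$. Therefore

$$|t^{-1}(Q_t-P_0)f_t|\le CK^{1/2},\qquad t^{-1}(Q_t-P_0)f_t\to P_0(hf). \tag{10}$$

*Minimal risks.* Fix $r$, and let $\rho_r(Q):=Q(Y-\mu_{Q,r})^2$. This is the infimum of $Q(Y-f)^2$ over bounded functions $f$ of $x_{(-r)}$. Put

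$$M_{t,\lambda}:=(1-\lambda)P_0+\lambda Q_t,\qquad \ell_{t,\lambda}:=(Y-\mu_{M_{t,\lambda},r})^2.$$

As a finite-valued infimum of affine functions, $\lambda\mapsto\rho_r(M_{t,\lambda})$ is concave and upper semicontinuous on $[0,1]$, and hence absolutely continuous. For $0<\lambda<1$, the affine function $\lambda'\mapsto M_{t,\lambda'}\ell_{t,\lambda}$ lies above it and touches it at $\lambda$. It follows that

$$\rho_r(Q_t)-\rho_r(P_0)=\int_0^1(Q_t-P_0)\ell_{t,\lambda}\,d\lambda. \tag{11}$$

We check that (10) applies to the integrand for fixed $\lambda\in(0,1)$. By the conditional Jensen inequality,

$$(P_0+Q_t)\ell_{t,\lambda}^2\le\frac{M_{t,\lambda}\ell_{t,\lambda}^2}{\lambda(1-\lambda)}\le\frac{16\,M_{t,\lambda}Y^4}{\lambda(1-\lambda)}\le\frac{C}{\lambda(1-\lambda)}.$$

With $m:=(1-\lambda)q_0+\lambda q_t$, we also have

$$\mu_{M_{t,\lambda},r}=\frac{E_\nu(Ym\mid X_{(-r)})}{E_\nu(m\mid X_{(-r)})}.$$

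Cauchy–Schwarz gives $\int(1+|y|)\,|q_t-q_0|\,d\nu\to0$. The numerator and denominator therefore converge in $L_1(\nu)$ to their values at $m=q_0$, and the limiting denominator is positive $P_0$-almost surely. Hence $\ell_{t,\lambda}\to(Y-\mu_{P_0,r})^2$ in $P_0$-probability.

Since $\{\lambda(1-\lambda)\}^{-1/2}$ is integrable on $(0,1)$, displays (10) and (11) and dominated convergence give

$$t^{-1}\{\rho_r(Q_t)-\rho_r(P_0)\}\to P_0\{h(Y-\mu_{P_0,r})^2\}.$$

*Regularity.* Because $\Psi_s=(\rho_s-\rho_\emptyset)/\rho_{\{1,\ldots,p\}}$, we obtain

$$\Psi_s(Q_t)-\psi_{0,s}=tP_0(hD^*)+o(t).$$

We use Le Cam's third lemma in the following form (van der Vaart, 1998, Theorem 7.2 and Example 6.7). Suppose that a path is differentiable in quadratic mean with score $h$, that $n^{1/2}t_n\to c$, and that $S_n=\mathbb G_nf+o_P(1)$ under $P_0$ for some $f\in L_2(P_0)$. Then $S_n$ converges in distribution under $Q_{t_n}$ to $N\{cP_0(hf),\operatorname{var}_{P_0}(f)\}$.

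By (7), this applies to $S_n=n^{1/2}(\hat\psi_{n,s}-\psi_{0,s})$ with $f=D^*$. Subtracting $n^{1/2}\{\Psi_s(Q_{t_n})-\psi_{0,s}\}\to cP_0(hD^*)$ leaves the limit $N(0,\sigma^2_{0,s})$. □
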